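# Possible Regions in Genetic Linkage Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holmans' triangle is the region of identity-by-descent distributions that a disease gene can produce in two affected siblings. We study the corresponding region for $n$ affected siblings and $k$ unlinked loci, under Hardy–Weinberg and linkage equilibrium and with any finite number of alleles. For $n=2$ it is a simplex. For $n\ge3$ we show that it is not a polytope, and that it is not semialgebraic except possibly when $(n,k)=(3,1)$. There is a number $k_0$ such that, for each fixed $n\ge3$ and $k\ge k_0$, no algorithm decides which integer linear inequalities hold on the region.

## 1. Introduction

Siblings who have the same genetic disease tend to have inherited the same parental chromosomes near the genes that cause it. Linkage analysis locates these genes by measuring this sharing, known as identity by descent (IBD). For a complex disease the number of genes, their alleles and their effects are all unknown. A test for linkage therefore needs to know which IBD distributions can arise from *some* genetic model. This set is the *possible region*.

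For two affected siblings and one locus, the possible region is the triangle of Holmans [11], who used it to improve the likelihood ratio test. Dudoit and Speed [7] studied the triangle under weaker genetic assumptions. Bengtsson [2] derived a two-locus analogue, and Whittemore and Tu [15] derived constraints for three siblings. Hallgrímsdóttir and Sturmfels [9] treated the sib pair models with $k$ biallelic loci as algebraic varieties, and proposed using such descriptions to design multilocus tests.

We ask whether the possible region for $n$ affected siblings at $k$ loci has a finite algebraic description. We keep the equilibrium assumptions and the unlinked loci of [9], but we do not bound the number of alleles. For sib pairs this freedom changes nothing, and the region is a simplex for every $k$. From three siblings on, the answer is negative in two senses.

* For four or more siblings at one locus, and for three or more siblings at two or more loci, the region is not semialgebraic (Theorem 6).
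* There is a $k_0$ such that, for each fixed $n\ge3$ and $k\ge k_0$, it is undecidable whether an integer linear inequality holds on the region (Theorem 9 and Corollary 10).

The closest mathematical work concerns graph densities. Hatami and Norine [10] proved that linear inequalities between homomorphism densities are undecidable. They combined Matiyasevich's theorem with a sequence of extreme points found by Bollobás [4]. Blekherman, Raymond and Wei [3] treated weighted graphs and obtained such points from eigenvalues. We borrow both ideas. Chen [5] recently proved undecidability for entropy inequalities in a fixed number of variables, using three fixed forms as our Theorem 9 does, and for binomial inequalities in four fixed graph densities. The graphs in these reductions may have as many edges as the construction needs. In our problem each sibling supplies one edge, so the whole computation has to be carried by cubic expressions in a single nonnegative function.

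The sections are arranged as follows. Section 2 derives the model and treats sib pairs. Section 3 finds infinite discrete families on the boundary of the region. Section 4 encodes a Diophantine equation by linear relations among the marginals of a set, and Section 5 turns these relations into one IBD inequality. Section 6 discusses consequences for test statistics and the cases that remain open.

## 2. Derivation of the Sibship Model

The alleles at locus $j$ form a finite probability space $\Omega_j$. Their frequencies are the *model parameters*. A genotype is a vector $(x_1,y_1,\dots,x_k,y_k)$, where $x_j,y_j\in\Omega_j$ are the paternal and maternal alleles. Hardy–Weinberg and linkage equilibrium say that these $2k$ coordinates are independent.

The *model characteristics* are the penetrances: $f(x_1,y_1,\dots,x_k,y_k)$ is the probability that a person with this genotype is affected. The function $f$ is invariant under each exchange $x_j\leftrightarrow y_j$. Given their genotypes, siblings are affected independently. Only ratios of penetrances will matter, so we allow any nonzero $f\ge0$ with this symmetry. A model is *fully penetrant* if $f$ is the indicator function of a set.

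The two parents together carry two independent copies of each coordinate, numbered $0$ and $1$. A child receives one copy of each. We record the choice by $v\in\{0,1\}^{2k}$ and write $f_v$ for the child's penetrance. Since the loci are unlinked, the *inheritance vector* $\mathbf v=(v_1,\dots,v_n)$ of $n$ siblings has the uniform distribution $z_{null}$. Given that all $n$ are affected, its distribution is

$$z_{\mathbf v}(f)=\frac{t_{\mathbf v}(f)}{\sum_{\mathbf u}t_{\mathbf u}(f)},\qquad\text{where}\quad t_{\mathbf v}(f)=E[f_{v_1}\cdots f_{v_n}].$$

These are the *model coordinates*. The usual IBD sharing probabilities are their sums over classes of symmetric inheritance vectors.

A disease may involve more loci than we observe. The *possible region* $P_{n,k}$ is the closure of the set of distributions of the inheritance vector at the first $k$ loci, over all models with at least $k$ loci.

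**Lemma 1.** *The region $P_{n,k}$ is the closed convex hull of the points $z(f)$, where $f$ runs over models with exactly $k$ loci.*

*Proof.* Take a model with further loci and condition on the parental alleles there. Summing $f_{v_1}\cdots f_{v_n}$ over the inheritance at those loci gives $\tilde f_{v_1}\cdots\tilde f_{v_n}$, where the $k$-locus function $\tilde f$ is the sum of $f$ over one child's choices. So the marginal distribution is a mixture of $k$-locus distributions.

Conversely, let $f^1,\dots,f^s$ be $k$-locus models. By passing to product spaces we may assume that they have the same alleles and frequencies. Add a locus with alleles $0,1,\dots,s$, where each nonzero allele has frequency $\delta$. Let $f$ equal $f^i$ on the homozygote $(i,i)$ for $i\ge1$, and zero otherwise. Summing $t(f)$ over the inheritance at the new locus gives $4\delta^2\sum_i t(f^i)+O(\delta^3)$. Rescaling the $f^i$ and letting $\delta\to0$ produces any mixture. ∎

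For a linear form $L$ in the model coordinates we write $L(f)=L(t(f))$. We call $L$ *valid* if it is nonnegative on $P_{n,k}$. By Lemma 1 this means that $L(f)\ge0$ for all $k$-locus models. Marginalization maps $P_{n,k+1}$ linearly onto $P_{n,k}$, so each of our negative results for $P_{n,k}$ persists when $k$ increases.

The next statement is essentially known; compare [2, 11] and [9, §6].

**Proposition 2.** *The region $P_{2,k}$ is a simplex of dimension $3^k-1$. In IBD sharing coordinates, its vertices are the $k$-fold tensor products of $(\frac14,\frac12,\frac14)$, $(0,\frac12,\frac12)$ and $(0,0,1)$.*

*Proof.* Let $f=\sum_Uf^U$ be the analysis of variance decomposition, where $U$ runs over sets of coordinates. Then $t_{(u,v)}$ is the sum of $\|f^U\|_2^2$ over the sets $U$ on which $u$ and $v$ agree. By symmetry, $\|f^U\|_2$ depends only on the numbers $|U\cap\{x_j,y_j\}|$. Grouping terms by these numbers writes $z$ as a convex combination of the stated tensors, which are linearly independent. Each tensor is a limit of multiplicative models whose factors are constant, rare dominant or rare recessive. ∎

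## 3. Integers on the Boundary

From now on $n\ge3$. Put $\mu_j=E[f^j]$ and $T=\mu_n$. The number $T$ is the coordinate $t_{(v,\dots,v)}$, and $0\le t_{\mathbf v}\le T$ by Hölder's inequality. Let $K$ be the closure of the set of vectors $t(f)/T(f)$. Its convex hull $Q_{n,k}$ is compact and projectively equivalent to $P_{n,k}$.

Children with complementary vectors $v$ have independent genotypes, so each product $\mu_j\mu_{n-j}$ is a coordinate of $t$. We set
$$M=\mu_{\lfloor n/2\rfloor}\,\mu_{\lceil n/2\rceil}.$$

For a set $I$ of genotype coordinates, let $E_I$ denote averaging over these coordinates. Write $f_I$ for $f_v$ when $v$ is the indicator vector of $I$. For disjoint $I$ and $J$ we define the linear form

$$\langle I,J\rangle=\tfrac13\,E\bigl[f_\emptyset f_If_J\,(f_\emptyset^{\,n-3}+f_I^{\,n-3}+f_J^{\,n-3})\bigr].$$

Put $g=f^{n/3}$. The inequality of arithmetic and geometric means gives
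$$\langle I,J\rangle\ge E[g\cdot E_Ig\cdot E_Jg],\tag{1}$$
with equality if $n=3$ or if $f$ is fully penetrant. For $0<p<1$, the form
$$\Pi_p(I,J)=p^2T-2pM+\langle I,J\rangle$$
will force a model to be fully penetrant with prevalence $p$.

**Lemma 3.** *If $f$ is scaled so that $E[g]=p$, then*
$$\Pi_p(I,J)\ \ge\ p^2E[g(g-1)^2]+2p\,\|E_{I\cup J}g-p\|_2^2 .$$

*Proof.* Moments are log-convex, and both $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ lie in $[n/3,2n/3]$. Hence $M\le E[g]E[g^2]=pE[g^2]$.

Let $G=E_{I\cup J}g$. On the support of $g$, write $g$ as the geometric mean of $g\,E_Ig\,E_Jg$, $\ g/E_Ig$ and $g/E_Jg$. The last two functions have $E_{I\cup J}$-average at most $1$. Hölder's inequality gives $G^3\le E_{I\cup J}[g\,E_Ig\,E_Jg]$, which is the inequality of Atkinson, Watterson and Moran [1]. With (1) we obtain
$$\Pi_p(I,J)\ge p^2E[g(g-1)^2]+E[G^3]-p^3.$$
Finally, $E[G^3]-p^3=E[(G-p)^2(G+2p)]$. ∎

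For $A=\{g>1/2\}$ we have the pointwise bound
$$|g-1_A|^2+|g-1_A|^3+g\,1_{A^c}=O\bigl(g(g-1)^2\bigr).\tag{2}$$

**Lemma 4.** *Let $L$ be a linear form that is nonnegative on fully penetrant models. Suppose that $L$ and $\Pi_p(I,J)$ both vanish at some point of $Q_{n,k}$. Then there is a sequence of fully penetrant models with $E[f]\to p$ and $L(f)\to0$.*

*Proof.* By Lemma 3, the point is a convex combination, with positive weights, of points of $K$ at which $\Pi_p$ vanishes. Write one of these as $\lim t(f_i)/T(f_i)$, with $E[g_i]=p$. Since $g^3=O(1+g(g-1)^2)$, Lemma 3 gives $T=O(1+\Pi_p)$. Therefore $\Pi_p(f_i)\to0$.

By (2), the sets $A_i=\{g_i>1/2\}$ satisfy
$$E|f_i-1_{A_i}|^n\le E|g_i-1_{A_i}|^3\to0.$$
Thus $E[1_{A_i}]\to p$, and $t(f_i)-t(1_{A_i})\to0$ by Hölder's inequality. So $L$ is nonnegative at each point of the combination, and hence zero at each. ∎

Integers will appear as ranks. A *kernel* is a real function on a product of two finite probability spaces. We write $a^*$ for the transpose and $a\circ b$ for the operator product, obtained by averaging over the middle variable. Juxtaposition denotes the pointwise product.

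**Lemma 5.** *Let $0<\lambda\le1$.*

(a) *Every kernel $a$ satisfies*
$$\operatorname{dist}\bigl(\|a\|_2^2/\lambda^2,\mathbb Z\bigr)\le2\lambda^{-4}\|a\|_2\,\|a\circ a^*\circ a-\lambda^2a\|_2 .$$

(b) *Let $a(X,Y)$, $b(Y,Z)$, $c(Z,X)$ be kernels of norm $O(1)$. If $a\circ b-\lambda c^*$, $\ b\circ c-\lambda a^*$ and $c\circ a-\lambda b^*$ have $L^2$ norm at most $\varepsilon$, then the distance in* (a) *is $O(\varepsilon/\lambda^5)$.*

*Proof.* Write the squared singular values of $a$ as $\lambda^2s_i$. The distance from $s_i$ to $\{0,1\}$ is at most $2s_i|s_i-1|$. By Cauchy–Schwarz, these distances sum to at most $2(\sum s_i)^{1/2}(\sum s_i(s_i-1)^2)^{1/2}$. This is (a).

For (b), each of the following steps has error $O(\varepsilon)$:
$$\lambda\,a\circ a^*\circ a\approx a\circ b\circ c\circ a\approx\lambda\,c^*\circ c\circ a\approx\lambda^2c^*\circ b^*\approx\lambda^3a .$$
Now apply (a). ∎

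**Theorem 6.** *Let $n\ge3$. Then $P_{n,k}$ is not a polytope. If $n\ge4$ or $k\ge2$, it is not semialgebraic.*

*Proof.* First let $k=1$. Take uniform alleles in $\mathbb Z/N$, and let $f$ indicate that $x+y$ lies in a fixed subset of density $p$. Then $(T,M,\langle x,y\rangle)=(p,p^2,p^3)$. So the image of $Q_{n,1}$ under $(M,\langle x,y\rangle)$ contains $(p,p^2)$ for all rational $p\in(0,1)$. By Lemma 3 the image lies above all tangents to this arc of a parabola. It therefore has infinitely many extreme points.

For the second assertion we choose $I,J$ and a form $L$ as in Lemma 4, and consider
$$S=\{p\in(0,1):\ \Pi_p(I,J)=L=0\text{ at some point of }Q_{n,k}\}.$$
If $P_{n,k}$ is semialgebraic, then $S$ is a finite union of points and intervals, by the Tarski–Seidenberg theorem. We shall show that $S$ is countably infinite. Below, $\approx$ means that the difference tends to zero in $L^1$. All functions involved are uniformly bounded, so the difference also tends to zero in $L^2$.

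*One locus and $n\ge4$.* Take $I=\{x\}$, $J=\{y\}$ and
$$L=\bigl(\langle x,\emptyset\rangle-M\bigr)+\bigl(\langle x,y\rangle-E[f_{00}^{\,n-3}f_{01}f_{10}f_{11}]\bigr).$$
For fully penetrant $f$, the first bracket is the variance of $E_xf$ and the second is $E[f_{00}f_{01}f_{10}(1-f_{11})]$. Both are nonnegative. The model $f=1[x=y]$ with $r\ge2$ equally frequent alleles shows that $1/r\in S$.

Conversely, let $p\in S$ and take the sequence from Lemma 4. Then $E_xf\approx p$. By symmetry, $E_yf\approx p$ and $f_{01}f_{11}f_{10}\approx f_{00}f_{01}f_{10}$. Averaging over the parental copies numbered $1$ gives
$$f\circ f^*\circ f\approx f\,E_xf\,E_yf\approx p^2f.$$
Since $\|f\|_2^2\to p$, Lemma 5(a) shows that $1/p$ is an integer.

*Two loci.* Take $I=\{x_1,x_2\}$ and $J=\{y_1,y_2\}$. Group the coordinates as $X=\{x_1,y_1\}$, $Y=\{x_2\}$, $Z=\{y_2\}$. Let $L$ be the sum of
$$\bigl(\langle Y\cup Z,\emptyset\rangle-M\bigr)+\bigl(\langle Y\cup Z,\emptyset\rangle-\langle Y,Z\rangle\bigr)$$
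over the three cyclic permutations of $X,Y,Z$. For fully penetrant $f$, these brackets are the variance of $E_{Y\cup Z}f$ and $E[f_Yf_Z(1-f_\emptyset)]$. The model $f=1[x_1+y_1=x_2=y_2]$, with uniform alleles in $\mathbb Z/r$, shows that $1/r^2\in S$.

Conversely, let $p\in S$ and take the sequence from Lemma 4. The products $f_Yf_Z$ and $f_\emptyset f_{Y\cup Z}$ differ only when one of them is $1$ and a factor of the other is $0$. By symmetry each of these four events has probability $E[f_Yf_Z(1-f_\emptyset)]$. Hence $f_Yf_Z\approx f_\emptyset f_{Y\cup Z}$, and averaging gives $E_Yf\,E_Zf\approx pf$.

So the kernels $a=E_Zf$, $b=E_Xf$, $c=E_Yf$ satisfy
$$ab\approx bc\approx ca\approx pf.$$
It follows that $pfa^2\approx f\,(ab)(ca)\approx p^2f$, and therefore $\|a\|_2^2=E[fa]\to p^{3/2}$. Averaging $ab\approx pf$ over $Y$ gives $a\circ b\approx pc^*$, and likewise for the other two products. By Lemma 5(b), $p^{-1/2}$ is an integer. ∎

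The closed convex hull of the $k$-locus models with at most $N$ alleles per locus is semialgebraic. In the nonsemialgebraic cases of Theorem 6 it is therefore smaller than $P_{n,k}$ for every $N$.

## 4. Derivation of a Diophantine System

Let $A$ be a subset of a product of finite probability spaces, and let $|A|$ be its measure. For a set $S$ of coordinates, the *marginal* $a_S$ is the conditional expectation of $1_A$ given these coordinates. Thus $a_\emptyset=|A|$, and the full marginal is $1_A$. A linear form $\ell$ in the symbols $a_S$ defines a function $\ell(A)$ on the product.

**Proposition 7.** *Let $\mathcal E$ be a recursively enumerable set of integers $\ge2$. There exist integers $\kappa$ and $C$, a rational $p\in(0,1)$, and finitely many linear forms $\ell_1,\ell_2,\dots$ in the marginals on $\kappa$ coordinates, whose coefficients are rational affine functions of $1/e$, such that the following holds for every integer $e\ge2$.*

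(a) *If $e\notin\mathcal E$, then every subset $A$ of every product of $\kappa$ finite probability spaces satisfies*
$$|A|\,(|A|-p)^2\le C\sum_{i\ge1}E\bigl[1_A\,\ell_i(A)^2\bigr].$$

(b) *If $e\in\mathcal E$, then for some $N$ and some $\eta>0$ there are sets $A_0,A_1\subseteq(\mathbb Z/N)^\kappa$, of uniform measure $p+\eta$ and $p-\eta$, such that each $\ell_i(A_j)$ vanishes on $A_j$.*

We first construct polynomial relations with similar properties, and then make them linear.

By the Davis–Putnam–Robinson–Matiyasevich theorem [13], after a shift of variables, there is an integer polynomial $\Phi(r_1,\dots,r_m)$ with the following property: $e\in\mathcal E$ if and only if $\Phi$ has a zero in integers $r_i\ge2$ with $r_1=e$. Let $d\ge2$ bound its degree, and put
$$R=\rho_1\cdots\rho_m,\qquad\Psi(\rho)=R^d\,\Phi(1/\rho_1,\dots,1/\rho_m),\qquad D=2d+10.$$
Then $\Psi$ is a polynomial. In this section, implied constants depend only on $\Phi$ and $d$. In particular they do not depend on $e$ or on the probability spaces.

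Consider a set $B$, with marginals $b_S$, in a product with coordinates $w$, $w'$ and $\xi_{is}$, where $1\le i\le m$ and $s=1,2,3$. For $st\in\{12,23,31\}$ put
$$h_{i,st}=24m\,\bigl(b_{\{\xi_{is},\xi_{it}\}}-b_{\{\xi_{is}\}}-b_{\{\xi_{it}\}}+b_\emptyset\bigr),\qquad W_{i,st}=\rho_i+h_{i,st}.$$
The function $h_{i,st}$ depends only on $\xi_{is}$ and $\xi_{it}$, and it has mean zero in each of them. We impose the following equations on the marginals and on auxiliary unknowns $\rho_i,\sigma,\tau_{ij}$:

$$(b_{\{w\}}-1)(2b_{\{w\}}-1)=0,\tag{3}$$
$$\rho_i(1-2\rho_i)=\tau_{i1}^2+\dots+\tau_{i4}^2,\qquad\sigma^2=1,\tag{4}$$
$$W_{i,st}^2=W_{i,st},\qquad W_{i,12}W_{i,23}=W_{i,23}W_{i,31}=W_{i,31}W_{i,12},\tag{5}$$
$$\rho_1=1/e,\qquad\Psi(\rho)=0,\tag{6}$$
$$b_\emptyset=\tfrac34+\sigma R^D.\tag{7}$$

At each point of the product, add the absolute errors in these equations and minimize over real values of the auxiliary unknowns. By (4), the minimum is attained at values of size $O(1)$. Let $\delta(B)$ be the integral of this minimum over $B$.

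**Lemma 8.** (a) *If $e\notin\mathcal E$, then $|B|\cdot\bigl||B|-\frac34\bigr|=O(\delta(B))$.*

(b) *If $e\in\mathcal E$, then there are two sets $B$ in products of uniform spaces, of measures $\frac34\pm R^D$ with $R>0$, which satisfy* (3)–(7) *with constant rational auxiliary values in $[-1,1]$.*

*Proof.* (b) Take a zero $r$ of $\Phi$ with $r_1=e$. Put $\rho_i=1/r_i$ and $\sigma=\pm1$, and solve (4) by the four-square theorem. Let $\nu=\frac12+2\sigma R^D$, which lies in $[\frac38,\frac58]$. Let $\xi_{is}$ be uniform on $r_i$ points, and set
$$\theta(\xi)=\frac12+\frac1{24m(1-\nu)}\sum_{i,st}\Bigl(1[\xi_{is}=\xi_{it}]-\frac1{r_i}\Bigr)\in[0,1].$$
Let $w,w'$ be uniform on $\{1/N,2/N,\dots,1\}$, with $N$ sufficiently divisible. The set $B=\{w\le\nu\}\cup\{w'\le\theta(\xi)\}$ has measure $(1+\nu)/2$. It has $b_{\{w\}}\in\{1,\frac12\}$ and $W_{i,st}=1[\xi_{is}=\xi_{it}]$. So all the equations hold.

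(a) Write $\beta=|B|$ and $\delta=\delta(B)$. We may assume that $\delta$ is below any fixed positive constant. The minimal error in (4)–(7) is a bounded function $\varphi$ of $\xi$ alone, and $E[1_B\varphi]\le\delta$. By (4) we can move the minimizers by $O(\varphi)$ to obtain functions $\rho_i(\xi)\in[0,\frac12]$ and $\sigma(\xi)\in[-1,1]$. These satisfy (5)–(7) with error $O(\varphi)$.

We have $R^D\le\frac1{16}$. If $|\beta-\frac34|\ge\frac18$, then (7) bounds $\varphi$ below by a positive constant, so $\beta=O(\delta)$ as required. Assume now that $\beta>\frac58$.

*The equations hold on the whole product.* Let $V=\{w:b_{\{w\}}>\frac34\}$. The integrated error in (3) gives
$$E[1_V(1-b_{\{w\}})]=O(\delta),\qquad E[1_{V^c}(b_{\{w\}}-\tfrac12)_+]=O(\delta).$$
The second bound yields $\beta\le|V|+\frac12+O(\delta)$, so $|V|\ge\frac1{10}$. Since $w$ is independent of $\xi$, the first bound yields
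$$|V|\,E[\varphi]=E[1_V\varphi]\le E[1_B\varphi]+O\bigl(E[1_V(1-1_B)]\bigr)=O(\delta).$$
Hence $E[\varphi]=O(\delta)$.

*The $\rho_i$ are nearly constant.* By (5), $\rho_i+h_{i,st}$ is within $O(\varphi)$ of an integer. As $\rho_i\in[0,\frac12]$, this gives $\rho_i=\operatorname{dist}(h_{i,st},\mathbb Z)+O(\varphi)$. Conditioning on $(\xi_{is},\xi_{it})$ therefore changes $\rho_i$ by $O(\delta)$ in $L^1$. The three conditional expectations are $L^1$ contractions, and their composition is $E$. So $\|\rho_i-E\rho_i\|_1=O(\delta)$. We replace each $\rho_i$ by its mean. Then (5)–(7) still hold with error $O(\delta)$ in $L^1$.

*The $1/\rho_i$ are nearly integers.* By (7) it suffices to prove $R^D=O(\delta)$, and we may assume $R>0$. The kernel $W_{i,st}$ now has mean exactly $\rho_i$ in each variable. Averaging (5) gives
$$\|W_{i,12}\|_2^2=\rho_i+O(\delta),\qquad\|W_{i,12}\circ W_{i,23}-\rho_iW_{i,31}^*\|_2=O(\sqrt\delta),$$
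together with the cyclic analogues. By Lemma 5(b), the integer $r_i$ nearest to $1/\rho_i$ satisfies
$$2\le r_i\le2/\rho_i,\qquad|\rho_i-1/r_i|=O(\sqrt\delta/R^5).$$
By (6), both $|1/r_1-1/e|$ and $|\Psi(1/r_1,\dots,1/r_m)|$ are $O(\sqrt\delta/R^5)$.

If $r_1\ne e$, the first of these numbers is at least $1/(r_1(r_1+1))\ge R^2/8$. If $r_1=e$, then $\Phi(r)$ is a nonzero integer, and the second is at least $2^{-md}R^d$. In both cases $R^{d+5}=O(\sqrt\delta)$, that is, $R^D=O(\delta)$. ∎

To remove the products from (3)–(7), we store each unknown in the shape of a rectangle of area $\frac12$. Independent rectangles then carry out the multiplications.

*Proof of Proposition 7.* Write $\omega=(\xi,w,w')$. Call both the marginals $b_S$ and the auxiliary unknowns *variables*. To each variable assign as many *registers* as the largest degree in (3)–(7). Let $q$ be the total number of registers. Register $j$ consists of two new coordinates $\zeta_j,\zeta_j'$. We put
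$$\kappa=3m+2+2q,\qquad p=\tfrac34\,2^{-q}.$$

For a set $A$ in the enlarged product we use the following notation.

* $a_\omega$ is the marginal on $\omega$.
* $a_{\omega,j}$ is the marginal on $(\omega,\zeta_j,\zeta_j')$.
* $\lambda_J$ is $2^q$ times the marginal on $\omega$ and the $\zeta_j$ with $j\in J$. We write $\lambda_j=\lambda_{\{j\}}$.

We impose three groups of affine equations.

1. We require $a_\omega=2^{-q}$, and $a_{\omega,j}=2^{1-q}$ for all $j$.
2. We require $\lambda_j=\lambda_{j'}$ if $j$ and $j'$ belong to the same variable, and $2\lambda_j-3=2^qa_S$ if $j$ belongs to $b_S$.
3. In (3)–(7), we replace each variable by $2\lambda_j-3$, where $j$ is its first register, and expand. Using the other registers of the same variables, we rewrite each monomial as a squarefree product $\prod_{j\in J}\lambda_j$. We replace this product by $\lambda_J$.

Multiplying the constant terms by the full marginal, which equals $1$ on $A$, turns these equations into linear forms $\ell_i$. The parameter $1/e$ occurs in only one coefficient.

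(b) Take a set $B$ from Lemma 8(b). Define $u_j(\omega)\in[1,2]$ so that $2u_j-3$ is the value of the variable of register $j$. Let the new coordinates be uniform on $\{1/N,\dots,1\}$, with $N$ sufficiently divisible, and put
$$A=\bigl\{\omega\in B,\ \ \zeta_j\le1/u_j(\omega)\text{ and }\zeta_j'\le u_j(\omega)/2\text{ for all }j\bigr\}.$$
Then $a_\omega=2^{-q}1_B$. On $A$ we have $a_{\omega,j}=2^{1-q}$ and $\lambda_J=\prod_{j\in J}u_j$. So all the equations hold on $A$, and $|A|=p\pm2^{-q}R^D$. By subdividing points we may take every coordinate of both sets to be uniform on one group $\mathbb Z/N$.

(a) Let $\varepsilon=\sum_iE[1_A|\ell_i(A)|]$. We first show that the registers are nearly independent given $\omega$. Put
$$\hat a=a_\omega^{1-q}\prod_ja_{\omega,j},$$
with $\hat a=0$ where $a_\omega=0$. This function is nonnegative and has integral $|A|$. Hence
$$\|1_A-\hat a\|_1=2E\bigl[1_A(1-\hat a)_+\bigr]=O(\varepsilon).$$
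The last estimate holds because $(1-\hat a)_+$ is a bounded function of the marginals, which vanishes at the values prescribed in group 1 and is Lipschitz near them.

Take marginals on $\omega$ and the $\zeta_j$ with $j\in J$. This gives
$$\Bigl\|\lambda_J-(2^qa_\omega)^{1-\#J}\prod_{j\in J}\lambda_j\Bigr\|_1=O(\varepsilon).$$
Let $B=\{\omega:2^qa_\omega>\frac12\}$. The part of $A$ that does not lie over $B$ has measure $O(\varepsilon)$. Over $B$, the first factor differs from $1$ by $O(|2^qa_\omega-1|)$. All the $\lambda_J$ are bounded, so
$$E\Bigl[1_A\Bigl|\lambda_J-\prod_{j\in J}\lambda_j\Bigr|\Bigr]=O(\varepsilon).\tag{8}$$

Next, $|u-1[u>\frac12]|\le2u|u-1|$ for $u\ge0$. Taking $u=2^qa_\omega$ gives $\|2^qa_\omega-1_B\|_1=O(\varepsilon)$. Consequently
$$\|2^qa_S-b_S\|_1=O(\varepsilon)\tag{9}$$
for every set $S$ of coordinates of $\omega$.

Read the auxiliary unknowns from their first registers. By (8), (9) and groups 2 and 3, these values and the true marginals of $B$ satisfy (3)–(7) with an error whose integral over $A$ is $O(\varepsilon)$. At each point this error is at least the minimum that defines $\delta(B)$, and $a_\omega>2^{-q-1}$ on $B$. Therefore $\delta(B)=O(\varepsilon)$.

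Lemma 8(a) and the case $S=\emptyset$ of (9) now give $|A|\cdot\bigl||A|-p\bigr|=O(\varepsilon)$. By Cauchy–Schwarz,
$$\varepsilon^2=O\Bigl(|A|\sum_iE[1_A\ell_i(A)^2]\Bigr).$$
Squaring the previous estimate and dividing by $|A|$ proves (a); the case $|A|=0$ is trivial. ∎

## 5. Undecidable Inequalities for Three or More Siblings

We can now prove the main result.

**Theorem 9.** *For every recursively enumerable set $\mathcal E$ of integers $\ge2$ there is a number of loci $k$ with the following property. For each $n\ge3$ there are integer linear forms $L_0,L_1,L_2$ such that, for all integers $e\ge2$,*
$$e^2L_0+eL_1+L_2\ \text{ is valid on }P_{n,k}\quad\Longleftrightarrow\quad e\notin\mathcal E .$$

*Proof.* Take $\kappa$, $C$, $p$ and the $\ell_i$ from Proposition 7, and let $\ell_0=a_\emptyset-p\,a_{\{1,\dots,\kappa\}}$. The left side of Proposition 7(a) is then $E[1_A\ell_0(A)^2]$.

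We use $k=\kappa+1$ loci, numbered $0,\dots,\kappa$. Let $I_0=\{x_0,y_0\}$. For $S\subseteq\{1,\dots,\kappa\}$, let $X_S$ and $Y_S$ be the sets of paternal and maternal coordinates at the loci in $\{1,\dots,\kappa\}\setminus S$. Write $\ell_i=\sum_Sc_{iS}a_S$, and define the linear forms

$$\Lambda_i=\sum_{S,S'}c_{iS}c_{iS'}\langle X_S,Y_{S'}\rangle,\qquad\Gamma=\sum_{j=1}^\kappa\bigl(\langle I_0,\{x_j\}\rangle-\langle I_0,\{x_j,y_j\}\rangle\bigr),$$
$$\Delta=\mu_1\mu_{n-1}-\mu_2\mu_{n-2},\qquad\Pi=\Pi_p(\{x_0\},\{y_0\})+\Delta.$$

Our inequality is
$$L\ =\ 16C\sum_{i\ge1}\Lambda_i-\Lambda_0+C_1\Gamma+C_2\Pi\ \ge\ 0,\tag{10}$$
where the integers $C_1,C_2$ will be chosen independently of $e$. The coefficients of $L$ are rational polynomials of degree at most two in $1/e$. Clearing denominators gives the form in the theorem.

*Suppose that $e\in\mathcal E$.* Take $A_0,A_1$ from Proposition 7(b). Let the alleles be uniform in $\mathbb Z/N$ at loci $1,\dots,\kappa$, and uniform in $\mathbb Z/2\times(\mathbb Z/N)^\kappa$ at locus $0$. Write $x_0+y_0=(\iota,\tau)$, and let $f$ be the indicator of the event
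$$(x_j+y_j+\tau_j)_{j=1}^\kappa\in A_\iota .$$
Then $E_{x_0}f=E_{y_0}f=p$, so $\Pi(f)=0$. Averaging over one allele at a locus has the same effect as averaging over both. Hence $\Gamma(f)=0$, and $\Lambda_i(f)$ is the mean of $E[1_{A_\iota}\ell_i(A_\iota)^2]$ over $\iota\in\{0,1\}$. This mean is $0$ for $i\ge1$ and $p\eta^2$ for $i=0$. So (10) fails, whatever $C_1$ and $C_2$ are.

*Suppose that $e\notin\mathcal E$.* Let $f$ be any model, scaled so that $g=f^{n/3}$ has mean $p$. Put $A=\{g>\frac12\}$ and $\bar g=\min(g,2)$. Implied constants may now depend on $n$, but not on $e$ or on the model.

**Step 1: rounding.** If $f'$ is an independent copy of $f$, then
$$\Delta=\tfrac12E\bigl[ff'(f-f')(f^{n-3}-f'^{\,n-3})\bigr],\tag{11}$$
and the integrand is nonnegative. So Lemma 3 and (2) give
$$E[g(g-1)^2]+\|\bar g-1_A\|_2^2+E[\bar g\,1_{A^c}]+\|E_{I_0}\bar g-p\|_2^2=O(\Pi).\tag{12}$$

**Step 2: reduction to a bounded cubic.** We claim that
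$$\langle I,J\rangle=E[\bar g\cdot E_I\bar g\cdot E_J\bar g]+O(\Pi)\tag{13}$$
for all disjoint $I,J$. Put $\psi(s)=s(s-1)^2(1+s)^{n-3}$. For $s_1,s_2,s_3\ge0$ we have
$$\Bigl|\tfrac13s_1s_2s_3\sum_is_i^{n-3}-\prod_i\min(s_i^{n/3},2)\Bigr|=O\Bigl(\sum_i\psi(s_i)\Bigr).$$
Indeed, near $(1,1,1)$ the two functions are smooth, and at that point they have the same value and gradient. If the largest $s_i$ exceeds $2$, both functions are $O(s_i^n)=O(\psi(s_i))$. In the remaining case all arguments are at most $2$ and some $s_i$ is bounded away from $1$. Both functions are then $O(s_i)=O(\psi(s_i))$.

It remains to show that $E[\psi(f)]=O(\Pi)$. For $n=3$ this is part of (12). Let $n\ge4$. Where $f\ge\frac14$ we have $\psi(f)=O(g(g-1)^2)$, so we need only show that $E[f\,1_{f<1/4}]=O(\Pi)$. This is trivial unless $\Pi$ is small. In that case $|A|\ge p/2$, and $f>\frac12$ on $A$. Restricting (11) to the event $\{f<\frac14,\ f'>\frac12\}$ gives the bound. This proves (13).

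**Step 3: one allele in place of two.** Let $D_j=E_{x_j}-E_{\{x_j,y_j\}}$, which is an orthogonal projection, and put $\gamma=\sum_{j=1}^\kappa\|D_j\bar g\|_2^2$. By (12),
$$E[\bar g\cdot E_{I_0}\bar g\cdot D_j\bar g]\ \ge\ p\|D_j\bar g\|_2^2-2\|E_{I_0}\bar g-p\|_2\|D_j\bar g\|_2\ \ge\ \tfrac p2\|D_j\bar g\|_2^2-O(\Pi).$$
Summing over $j$ and using (13), we get
$$\tfrac p2\,\gamma\le\Gamma+O(\Pi).\tag{14}$$

Since $\bar g$ is invariant under $x_j\leftrightarrow y_j$, the norm $\|D_j\bar g\|_2$ is unchanged when the two alleles exchange roles. Averaging over the missing alleles one at a time, we see that $E_{X_S}\bar g$ and $E_{Y_S}\bar g$ are both within $O(\sqrt\gamma)$ of $E_{X_S\cup Y_S}\bar g$ in $L^2$.

**Step 4: comparison with the marginals of $A$.** Put $F_i=\sum_Sc_{iS}E_{X_S\cup Y_S}1_A$. By (12), (13) and Step 3,
$$\Lambda_i=E\bigl[\bar g\,(F_i+\alpha)(F_i+\alpha')\bigr]+O(\Pi),\qquad\text{where }\ \|\alpha\|_2^2+\|\alpha'\|_2^2=O(\Pi+\gamma).$$
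Up to an error $O(\alpha^2+\alpha'^2)$, the product $(F_i+\alpha)(F_i+\alpha')$ lies between $\frac12F_i^2$ and $2F_i^2$. On $A$ we have $\frac12\le\bar g\le2$. The function $F_i$ is bounded, so $E[\bar g\,1_{A^c}F_i^2]=O(\Pi)$. Therefore
$$\tfrac14E[1_AF_i^2]-O(\Pi+\gamma)\ \le\ \Lambda_i\ \le\ 4E[1_AF_i^2]+O(\Pi+\gamma).\tag{15}$$

Fix the genotype at locus $0$. The corresponding slice of $A$ is a subset of the product of the $\kappa$ spaces $\Omega_j^2$, and $F_i$ is the form $\ell_i$ evaluated on this slice. Applying Proposition 7(a) to each slice and averaging gives
$$E[1_AF_0^2]\le C\sum_{i\ge1}E[1_AF_i^2].$$
With (15) this becomes
$$\Lambda_0\le16C\sum_{i\ge1}\Lambda_i+O(\Pi+\gamma).$$
By (14), inequality (10) holds once we choose first $C_1$ and then $C_2$ large enough. ∎

**Corollary 10.** *There is an integer $k_0$ such that, for each fixed $n\ge3$ and $k\ge k_0$, no algorithm decides whether an integer linear form is valid on $P_{n,k}$. The valid forms are not even recursively enumerable.*

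*Proof.* Apply Theorem 9 to a recursively enumerable set $\mathcal E$ that is not recursive. Its complement is not recursively enumerable. For larger $k$, pull the forms back along the marginalization map. ∎

In particular, no sound system of finite, checkable certificates, such as sums of squares, can prove all valid inequalities for these regions.

## 6. Statistical perspectives

Many linkage tests assign a score $S(\mathbf v)$ to each inheritance vector and reject the null hypothesis when the average score is large; see [14]. Call a score *unbiased* if its mean under every $z\in P_{n,k}$ is at least its mean under $z_{null}$. Such inequalities are tight at $z_{null}$, so one might hope that they are easier to recognize. For trios, one extra locus removes this advantage.

Let $n=3$, and let $L$ be a linear form for $k$ loci. Write $|L|$ for the sum of the absolute values of its coefficients, and $L(1)$ for its value at $f=1$. On $k+1$ loci, let $L^*$ be the form with the same coefficients in which all three siblings receive the copies numbered $0$ at the last locus. Thus $L^*(f)$ is the mean of $L$ over the slices of $f$ at that locus. Let $X$ and $Y$ be the sets of all paternal and all maternal coordinates, and define
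$$L'=L^*-L(1)M+15\,|L|\,\bigl(M+3\langle Y,\emptyset\rangle-4\langle X,Y\rangle\bigr).$$
This form vanishes at $z_{null}$.

**Proposition 11.** *The form $L$ is valid on $P_{3,k}$ if and only if $L'$ is valid on $P_{3,k+1}$.*

*Proof.* Suppose that $L(f)<0$. Multiply $f$ by the indicator of homozygosity for an allele of frequency $\delta$ at the last locus. The value of $L'$ is then $\delta^2L(f)+O(\delta^3)$, which is negative for small $\delta$.

Now let $L$ be valid. Let $f$ be a model on $k+1$ loci with mean $1$ and variance $V$, so that $M=1+V$. Put $u(X)=E_Yf$ and $U_j=E[u^j]$. By symmetry $E_Xf=u(Y)$. Using $ab\le\frac34a^2+\frac13b^2$, we find
$$\langle X,Y\rangle=U_2+E\bigl[u(X)\,(f-u(X))\,(u(Y)-1)\bigr]\le U_2+\tfrac34\bigl(\langle Y,\emptyset\rangle-U_3\bigr)+\tfrac13(U_2-1).$$
Since $U_3\ge2U_2-1$ and $U_2\ge1$, it follows that $4\langle X,Y\rangle-3\langle Y,\emptyset\rangle\le1$. So the last bracket in $L'$ is at least $V$.

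Split $f=f'+f''$ with $f'=\min(f,2)$. Then $E[f'']\le V/4$ and $E[f''^2]\le V$. Expanding the cubic $t_{\mathbf v}$ gives
$$|t_{\mathbf v}(f)-t_{\mathbf v}(f')-t_{\mathbf v}(f'')|\le9V.$$
Since $|f'-1|\le\min(1,|f-1|)$, expanding around $1$ gives $|t_{\mathbf v}(f')-1|\le5V$. The validity of $L$ gives $L^*(f'')\ge0$. Hence $L^*(f)\ge L(1)-14|L|V$, and so $L'(f)\ge0$. ∎

**Corollary 12.** *For affected sib trios at any fixed number $k>k_0$ of loci, it is undecidable whether an integer-valued score is unbiased. For $k\ge3$, the tangent cone of $P_{3,k}$ at $z_{null}$ is not semialgebraic.*

*Proof.* The coefficients of $L'$ form a score with null mean zero, so the first claim follows from Proposition 11 and Corollary 10.

If the tangent cone were semialgebraic, then so would be the set of valid forms that vanish at $z_{null}$. The map $L\mapsto L'$ is semialgebraic. So the valid forms on $P_{3,k-1}$ would form a semialgebraic set, and by convex duality $P_{3,k-1}$ would be semialgebraic. This contradicts Theorem 6. ∎

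This tangent cone governs the null distribution of the likelihood ratio test constrained to the possible region [6]. See [8] for recent work on such tests in linkage analysis.

Our results concern exact descriptions, and approximation remains possible. The sampling argument of Lovász and Szegedy [12] adapts as follows. Draw $N$ alleles independently at each locus and give them equal frequencies. Restrict $f$ to them, and set it to zero whenever the two alleles at some locus are the same draw. Call the result $f_N$. With probability at least $1-6k/N$, the four parental draws are distinct at every locus. Hölder's inequality controls the other cases, so
$$|E\,t_{\mathbf v}(f_N)-t_{\mathbf v}(f)|\le6kT/N.$$
For fixed $n$ and $k$, the semialgebraic convex hulls of the $N$-allele models therefore converge to $P_{n,k}$ at rate $O(1/N)$.

Several questions remain open. We have not decided whether the three-dimensional region $P_{3,1}$ is semialgebraic. The number $k_0$ produced by our construction is very large, and we have not tried to reduce it. We also do not know whether undecidability occurs at a single locus when the sibship is large.
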